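\documentclass[conference]{IEEEtran}

\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\qm}{q_{\min}}

\begin{document}

\title{Turning the Table: \\A Short Proof of the Famine of Forte}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monta\~nez's Famine of Forte theorem concerns search problems with $k$ target elements among $n$. It says that a fixed algorithm reaches expected per-query success probability $\qm$ on at most a fraction $k/(n\qm)$ of them. We prove this in one paragraph, directly from the definitions. Arrange the search space in a circle and turn the target through all $n$ positions. The algorithm's $n$ scores add up to $k$, so at most $\lfloor k/\qm\rfloor$ of them reach $\qm$. The proof uses no lemmas, no binomial coefficients and no distribution on problems. It gives the slightly stronger bound $\lfloor k/\qm\rfloor/n$, for every family of problems closed under turning. The same identity gives short proofs of the companion theorems on favorable strategies and on success under dependence.
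\end{abstract}

\section{Introduction}

\textbf{ROUNDTOWN, dinnertime.} Twelve covered plates sit on a revolving table, and three of them hide dessert. A waiter hands you a note, which may or may not be truthful. You read it, reason as cleverly as you like, perhaps toss some coins, and choose a seat. The host can stop the table in any of twelve positions, and your note is the same for all of them. For how many positions can you have an 80\% chance of dessert?

During one full turn, dessert stops in front of each seat exactly three times. However you choose, your twelve chances of success therefore add up to three. Four chances of 80\% would exceed that total, so at most three positions treat you so well.

The seats form a \textbf{search space}, the seats with dessert form a \textbf{target set}, and the note is an \textbf{information resource}. No Free Lunch results constrain the average performance of search and learning methods~\cite{schaffer,wolpert}. The Famine of Forte theorem of Monta\~nez~\cite{famine} constrains how often performance can be high. If blind sampling succeeds with probability $p$, then an algorithm reaches performance $\qm$ on at most a fraction $p/\qm$ of problems. The dinner suggests a question:
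\begin{quote}
\emph{Does the general theorem need anything more than turning the table?}
\end{quote}
It does not, even for adaptive, randomized algorithms that make a random number of queries.

\section{Contributions}

Our main contribution is a simpler proof of the Famine of Forte. The proof in~\cite{famine} has four stages. It constructs an averaged sampling distribution by integrating over search histories. It counts the $k$-sets of large mass, using binomial identities and Markov's inequality. It passes to a most favorable information resource. Finally, it treats unbounded resource lengths by monotone convergence. Sam et al.~\cite{sam} extend the theorem to other success metrics, retaining the subset-counting lemma.

The shortest earlier route we know is to prove that mean performance over all $\binom nk$ targets equals $p$, which is the Conservation of Bias theorem of Monta\~nez et al.~\cite{futility}, and then apply Markov's inequality. The last step can also be phrased as Dembski's conditional probability bound~\cite{dembski}, once a joint experiment with success probability $p$ has been set up. Our proof omits the calculation of this mean and never counts the $k$-sets. Its only inequality is that nonnegative numbers with sum $k$ include at most $\lfloor k/\qm\rfloor$ numbers of size $\qm$ or more.

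That inequality is the counting form of Markov's, so the argument remains one of averaging. The simplification lies in applying it to the $n$ turns of a single target, where the sum can be read off. This also gives more than the mean does: the count is rounded down for each target separately. And one argument now serves for both problems and strategies, where~\cite{famine} uses a further lemma on the Dirichlet distribution.

The device is borrowed. That the translates of a set cover a finite group evenly is folklore. Proving a bound around a circle and then counting twice is the idea of Katona's circle method~\cite{katona}, which has also been used to count $k$-sets of large weight (see~\cite{mms} for that history). We need only one circle, and our targets need not be arcs. Rowe, Vose and Wright~\cite{rowe} have stressed that symmetry underlies No Free Lunch. We have not seen the Famine of Forte proved this way before.

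\section{Search Framework}

We use the framework of~\cite{famine} and recall all that is needed from it.

\subsection{The Search Problem}

A \textbf{search problem} $(\Omega,T,F)$ consists of a finite set $\Omega$, a nonempty target set $T\subseteq\Omega$, and an information resource $F$, which is a finite binary string. We fix $\Omega$, put $n=|\Omega|$, and write problems as pairs $(T,F)$. For $1\le k\le n$, let $\tau_k$ be the collection of $k$-element subsets of $\Omega$.

Number the elements of $\Omega$ in any order, identifying it with the integers modulo $n$. The \textbf{turn} by $s\in\Omega$ is the map
\[
 (T,F)\longmapsto(T+s,F),\qquad T+s=\{x+s : x\in T\}.
\]
It preserves $|T|$, leaves $F$ unchanged, and is undone by the turn by $-s$. Different values of $s$ may give the same set. We always count values of $s$, so this causes no difficulty.

\subsection{The Search Algorithm}

An algorithm $\mathcal A$ starts with some information extracted from $F$. At step $i$ it uses its history to form a probability distribution $P_i$ on $\Omega$, samples a point from $P_i$, and records the point together with its evaluation under $F$. A \textbf{run} produces a random sequence $P_1,\dots,P_N$, whose finite length $N\ge1$ may also be random.

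In this framework the algorithm has access to the problem only through $F$. The law of the run is therefore determined by $F$, whatever the target. We use no other property of $\mathcal A$.

\section{Measuring Performance}

Write $P(T)=\sum_{x\in T}P(x)$. The score of $\mathcal A$ on a problem is its \textbf{expected per-query probability of success},
\begin{equation}\label{eq:q}
 q(T,F)=\E\left[\frac1N\sum_{i=1}^N P_i(T)\;\middle|\;F\right],
\end{equation}
where the expectation is over runs with resource $F$. Uniform sampling scores $p=k/n$ on every target in $\tau_k$. We fix a threshold $\qm>0$ and call a problem \textbf{favorable} if its score is at least $\qm$. Logarithms are to base two.

\section{Main Results}

Theorem~\ref{thm:famine} is the main theorem of~\cite{famine}, with a rounding added. Its three companions follow it. Complete proofs are in the Appendix.

\subsection{Famine of Forte}

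\begin{thm}[Famine of Forte]\label{thm:famine}
For each $m$, let $\B_m$ be any nonempty set of binary strings of length at most $m$. Put
\begin{align*}
 R&=\tau_k\times\B_m,\\
 R_{\qm}&=\{(T,F)\in R : q(T,F)\ge\qm\}.
\end{align*}
Then, for every algorithm and every $m$,
\[
 \frac{|R_{\qm}|}{|R|}\le\frac{\lfloor k/\qm\rfloor}{n}\le\frac{p}{\qm}.
\]
The same bounds hold for the upper limit of the ratio as $m\to\infty$, and so for its limit whenever that exists.
\end{thm}

The statement in~\cite{famine} is written with an ordinary limit. Section~\ref{sec:limit} shows that this limit can fail to exist, so the upper limit is the correct general form.

\begin{rem}\label{rem:closed}
The proof applies word for word when $\Omega$ is identified with any abelian group of order $n$ and $R$ is any finite nonempty set of problems, with targets of size $k$, that is closed under turns.
\end{rem}

\subsection{Conservation of Information}

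\begin{cor}[Conservation of Active Information]\label{cor:bits}
For every real $b$, the fraction of problems in $R$ with $\log(q(T,F)/p)\ge b$ is at most $2^{-b}$.
\end{cor}

Each further bit of advantage over blind sampling halves the bound.

\subsection{Famine of Favorable Strategies}

A \textbf{strategy} is a probability distribution on $\Omega$. Let $\mathcal P$ be the simplex of strategies and $\mu$ its $(n-1)$-dimensional Lebesgue measure.

\begin{thm}[Famine of Favorable Strategies]\label{thm:strategies}
Fix $T\in\tau_k$ and let $\mathcal G=\{P\in\mathcal P : P(T)\ge\qm\}$. Then
\[
 \frac{\mu(\mathcal G)}{\mu(\mathcal P)}\le\frac{\lfloor k/\qm\rfloor}{n}\le\frac{p}{\qm}.
\]
\end{thm}

Here the table stands still and the diner walks around it. Taking $\qm=p2^b$ bounds the share of strategies with a $b$-bit advantage by $2^{-b}$.

\subsection{Success Under Dependence}

Let $H$, $I$ and $D$ denote entropy, mutual information and Kullback--Leibler divergence.

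\begin{thm}[Success Under Dependence]\label{thm:dependence}
Give $(T,F)$ any joint distribution on $\tau_k\times\B_m$. Let $P_T$ be the law of $T$ and $\mathcal U_T$ the uniform law on $\tau_k$. Then
\[
 \E[q(T,F)]\le\frac{I(T;F)+D(P_T\|\mathcal U_T)+1}{\log(1+1/p)}.
\]
\end{thm}

This implies the bound in~\cite{famine}, whose denominator is $\log(1/p)$. We claim no novelty for inequalities of this Fano type, or for proving them by comparison with a second distribution; see~\cite{fano} for a general treatment. We include the result because it follows quickly from the same identity.

\section{Examples}

\subsection{What Rounding Gains}

Suppose $k/(k+1)<\qm\le1$. Then $\lfloor k/\qm\rfloor=k$, and Theorem~\ref{thm:famine} bounds the favorable fraction by $p$. An algorithm that always queries the same point attains this value. At the dinner, the bound is $1/4$, whereas $p/\qm=5/16$. Knowing only that the mean score is $p$ cannot give this improvement, since a variable equal to $4/5$ with probability $5/16$, and to zero otherwise, has mean $1/4$.

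In the setting of Remark~\ref{rem:closed}, the rounded bound is attained for every $k$ and every $\qm\le1$. Put $M=\lfloor k/\qm\rfloor\ge k$ and let $n$ be a multiple of $M$. Let $S$ be the subgroup of order $M$ in $\Z_n$, choose a $k$-set $T\subseteq S$, and let the algorithm sample uniformly from $S$. Its score on $T+s$ is $k/M\ge\qm$ if $s\in S$, and zero otherwise. Each distinct turn of $(T,F)$ arises from equally many $s$, so exactly a fraction $M/n$ of these problems is favorable.

For the full family $\tau_k$, harder tools can do better. With $r=\lfloor1/\qm\rfloor$, no $r+1$ targets that are favorable for one resource can be pairwise disjoint, since their scores would total more than one. Frankl~\cite{frankl} proved that, for $n\ge k(r+1)$, a family of $k$-sets with no $r+1$ pairwise disjoint members has size at most $r\binom{n-1}{k-1}$. This gives the bound $rp$ in that range. Our proofs do not use it.

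\subsection{Binary Classification}

As in an example of~\cite{famine}, let $\Omega=\{0,1\}^{100}$ be the labelings of 100 instances. Let a target consist of the labelings within Hamming distance 10 of a true concept, so that $k=\sum_{i\le10}\binom{100}{i}<2^{45}$. These balls are a tiny part of $\tau_k$, but they are closed under coordinatewise addition modulo two.

Pair every ball with every member of a finite nonempty collection of datasets. By Remark~\ref{rem:closed}, any learner scores at least $1/2$ on less than a fraction $2^{-54}$ of the pairs. This count includes pairs in which the data have nothing to do with the concept, so it is no obstacle to learning from informative data.

\subsection{A Ratio Without a Limit}\label{sec:limit}

Take $n=2$, $k=1$ and $\qm=1$, and let $\B_m$ contain all strings of length at most $m$. The algorithm receives $F$ and makes one query. It queries $0$ if $F$ has even length, and a uniformly random point otherwise. One of the two targets is favorable in the first case, and neither is in the second.

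The share of even-length strings in $\B_m$ tends to $2/3$ along even $m$ and to $1/3$ along odd $m$. Hence $|R_{\qm}|/|R|$ has the two limit points $1/3$ and $1/6$.

The convergence argument in~\cite{famine} concerns an upper envelope of this ratio, namely the largest favorable fraction for a single string of length at most $m$. Theorem~\ref{thm:famine} bounds that envelope too, by taking $\B_m$ to have one element.

\section{Conclusion}

Turning the target while keeping the resource fixed changes nothing that the algorithm can see, and a full turn covers each point $k$ times. The algorithm therefore has a total score of $k$ to spread over $n$ positions. The Famine of Forte follows at once, with a rounded bound and for all families closed under turning.

\section{Appendix: Proofs}

\setcounter{thm}{0}
\setcounter{cor}{0}

\begin{thm}[Famine of Forte]
For $R=\tau_k\times\B_m$ and its set $R_{\qm}$ of favorable problems,
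\[
 \frac{|R_{\qm}|}{|R|}\le\frac{\lfloor k/\qm\rfloor}{n}\le\frac{p}{\qm},
\]
both for every $m$ and in the upper limit as $m\to\infty$.
\end{thm}

\begin{proof}
Fix $(T,F)\in R$. A point $x$ lies in $T+s$ for exactly $k$ values of $s$, namely $s=x-y$ with $y\in T$. So every probability distribution $P$ on $\Omega$ satisfies
\begin{equation}\label{eq:cover}
 \sum_{s\in\Omega}P(T+s)=k.
\end{equation}
Apply this to each $P_i$ in~\eqref{eq:q}. As the law of the run depends only on $F$,
\begin{equation}\label{eq:turn}
 \sum_{s\in\Omega}q(T+s,F)=k.
\end{equation}
The terms are nonnegative, so $(T+s,F)$ is favorable for at most $\lfloor k/\qm\rfloor$ values of $s$. Add this count over all $(T,F)\in R$. Each of the $n$ turns permutes $R$, and so contributes exactly $|R_{\qm}|$. Thus
\[
 n\,|R_{\qm}|\le\lfloor k/\qm\rfloor\,|R|.
\]
Dividing by $n|R|$ gives a bound that does not involve $m$, and which therefore also bounds the upper limit.
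\end{proof}

\begin{cor}[Conservation of Active Information]
At most a fraction $2^{-b}$ of the problems in $R$ satisfy $\log(q(T,F)/p)\ge b$.
\end{cor}

\begin{proof}
These are the favorable problems for $\qm=p2^b$. Apply Theorem~\ref{thm:famine}.
\end{proof}

\begin{thm}[Famine of Favorable Strategies]
For $T\in\tau_k$ and $\mathcal G=\{P\in\mathcal P : P(T)\ge\qm\}$,
\[
 \frac{\mu(\mathcal G)}{\mu(\mathcal P)}\le\frac{\lfloor k/\qm\rfloor}{n}\le\frac{p}{\qm}.
\]
\end{thm}

\begin{proof}
For $P\in\mathcal P$ put $P^s(x)=P(x+s)$, so that $P^s(T)=P(T+s)$. By~\eqref{eq:cover}, $P^s\in\mathcal G$ for at most $\lfloor k/\qm\rfloor$ values of $s$. Integrate this count over $\mathcal P$. Each map $P\mapsto P^s$ permutes coordinates, so it preserves $\mu$ and contributes exactly $\mu(\mathcal G)$. Thus $n\,\mu(\mathcal G)\le\lfloor k/\qm\rfloor\,\mu(\mathcal P)$.
\end{proof}

\begin{thm}[Success Under Dependence]
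For any joint distribution of $(T,F)$ on $\tau_k\times\B_m$,
\[
 \E[q(T,F)]\le\frac{I(T;F)+D(P_T\|\mathcal U_T)+1}{\log(1+1/p)}.
\]
\end{thm}

\begin{proof}
Fix a resource $f$. Summing~\eqref{eq:turn} over all targets gives $n\sum_{t\in\tau_k}q(t,f)=k|\tau_k|$. Hence
\[
 Q(t\mid f)=\frac{1+q(t,f)/p}{2|\tau_k|}
\]
is a probability distribution on $\tau_k$, and it is strictly positive. Gibbs' inequality says that $H(X)\le\E[-\log Q(X)]$ for any random variable $X$ in a finite set and any distribution $Q$ on that set. Applying it conditionally on $F$ and averaging gives
\[
 H(T\mid F)\le\log|\tau_k|+1-\E\left[\log\left(1+\frac{q(T,F)}{p}\right)\right].
\]
By concavity, $\log(1+x/p)\ge x\log(1+1/p)$ for $0\le x\le1$. Therefore
\[
 \E[q(T,F)]\,\log(1+1/p)\le\log|\tau_k|-H(T\mid F)+1.
\]
The right side is the stated numerator, because $I(T;F)=H(T)-H(T\mid F)$ and $D(P_T\|\mathcal U_T)=\log|\tau_k|-H(T)$.
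\end{proof}

\end{document}
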